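# Algorithmic Independence of Conditionals Implies Faithfulness up to a Simple Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which Conditional Independencies (CIs) a causal network can have under algorithmic Independence of Conditionals (IC). IC tolerates some violations of faithfulness. Their existing classification is confined to discrete variables, and it needs either two postulates or the assumption that every parameter is complex. We treat continuous networks with finitely described analytic mechanisms and generic noise means and variances. We prove that every variable has a simple *reference mechanism* with the following property: a CI holds if and only if it is a d-separation once the variables it does not mention are replaced by their residuals under the references. Up to a logarithmic term, the complexity of a reference is at most the information that the true mechanism shares with the other mechanisms, plus a term depending only on the graph. Both terms are needed. Faithfulness itself holds as soon as no edge has a simple effect. It also holds almost surely under any independent priors on continuously differentiable mechanisms whose effects have no atoms. Finally, for discrete and linear Gaussian networks, we prove from IC alone that every CI follows from simple quadratic constraints on individual conditional distributions.

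**Keywords:** causality, faithfulness, independence of conditionals, Kolmogorov complexity, change of variables

## 1. Introduction

Algorithmic Independence of Conditionals (IC) states that the Conditional Probability Distributions (CPDs) of a causal network do not help to describe each other (Janzing and Schölkopf, 2010). Lemeire and Janzing (2013) proposed it as a replacement for Faithfulness (FF). Anyone who makes this replacement needs to know which additional Conditional Independencies (CIs) can then occur.

Lemeire (2016) took up this question. He introduced the condition of Independence from Product Constraints (IPC) and, on the basis of two postulates, traced the additional CIs to non-minimality, deterministic relations and proportional CPDs. His classification concerns discrete variables and leaves the continuous case open. Its link with IC requires the condition COMPLEX: each parameter must be complex given all other parameters of its CPD. This excludes every mechanism with a tied or fixed parameter, although such regularities were the reason for preferring IC in the first place.

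We give an answer that allows these regularities. For analytic mechanisms with generic noise, **IC implies faithfulness up to a simple change of variables** (Theorem 9). Arbitrarily complex independent mechanisms can cancel each other. But whenever they do, there is a short definition of new variables in which the cancellation consists of missing edges. The same analysis shows that FF holds when no single edge has a simple effect (Theorems 11 and 12). For discrete and linear Gaussian networks we prove, without COMPLEX, genericity or postulates, that IC allows only CIs that follow from simple product constraints (Theorem 14).

FF is usually justified by genericity of all parameters (Spirtes et al., 1993; Meek, 1995). Boeken et al. (2024) extend that argument to conditional exponential families and, topologically, to nonparametric networks. These results show that the unfaithful set is small. They do not say what independent mechanisms do inside it, and they do not cover singular priors. Garrabrant (2021) and Mayer (2024) characterize the CIs that hold for all noise distributions when the structural functions are fixed. Our Lemma 6 is a tool of this kind. Closest in subject is the work of Vollmer et al. (2026), who relate path cancellations to zeros of a Jacobian and characterize them in a class of three-variable networks by a residual that two mechanisms have in common. That FF depends on the choice of variables was observed by Spirtes (2009), and linear residuals of the kind we use are the auxiliary variables of Chen et al. (2016). Our contribution is to show that one family of residuals accounts for all CIs in any graph, and that independence of the mechanisms forces it to be simple.

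We begin with the definitions. Section 3 describes the structure behind a non-Markovian CI, and Section 4 shows what IC implies for such a structure. Section 5 contains the main results. We then turn to product constraints and to the practical consequences. The proofs are collected in the appendix.

## 2. Definitions

Let $G$ be a Directed Acyclic Graph (DAG) on $V=\{1,\dots,n\}$, numbered so that parents precede their children. Node $j$ carries the variable $X_j$ and has $k_j$ parents. Throughout, $A,B,C$ are disjoint subsets of $V$, with $A$ and $B$ non-empty. We write $X_A\perp\!\!\!\perp X_B\mid X_C$ for conditional independence and $A\perp_G B\mid C$ for d-separation. In a Bayesian network on $G$ the second implies the first. A CI without the corresponding d-separation is *non-Markovian*, and the network is *faithful* if it has no such CI.

$K$ denotes prefix Kolmogorov complexity and $I(s:t)=K(s)+K(t)-K(s,t)$ is algorithmic mutual information. All complexities are conditional on $G$ and, for discrete networks, on the domain sizes. We use the standard inequalities (Gács et al., 2001; Li and Vitányi, 2008)

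$$K(s)-K(s\mid t)\le I(s:t)+O(1),\qquad I(s':t)\le I(s:t)+K(s'\mid s)+O(1).\tag{1}$$

Implied constants depend only on the universal machine and on the class of functions fixed below. In particular they do not depend on $n$.

**Definition 1 (Independence of Conditionals)** *Let $\lambda_j$ be a finite description of the $j$th mechanism and $\lambda_{-j}$ the list of the others. IC is the condition $K(\lambda_1,\dots,\lambda_n)\stackrel{+}{=}\sum_jK(\lambda_j)$. The* dependence *of mechanism $j$ is*

$$d_j=\max\{2,\ I(\lambda_j:\lambda_{-j})\}.$$

For fixed $n$, IC gives $d_j=O(1)$. Our results are stated in terms of the $d_j$, so they also apply when IC holds only approximately. We call an object *simple* if its complexity is bounded in terms of the $d_j$ and the size of the network, however long the descriptions of the mechanisms are.

**Definition 2 (Continuous network)** *A* mechanism *for node $j$ is a continuously differentiable function $g_j$ of $x_j$ and the parents of $j$, such that $\partial_jg_j>0$ and $x_j\mapsto g_j$ maps $\mathbb R$ onto $\mathbb R$ for all parent values. The network is defined by*

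$$g_j(X)=N_j,\qquad N_j\sim\mathcal N(\mu_j,\sigma_j^2)\ \text{ independent}.$$

*The* noise parameters *are $\theta=(\mu_j,\sigma_j^2)_{j\in V}$. The* effect *of the edge $i\to j$ is the function $\varepsilon_{ij}=-\partial_ig_j/\partial_jg_j$.*

The map $g=(g_1,\dots,g_n)$ is a triangular diffeomorphism of $\mathbb R^n$. An additive noise model has $g_j=x_j-f_j$ and $\varepsilon_{ij}=\partial_if_j$. More generally, a CPD with positive density and continuously differentiable distribution function $F$ is represented by $g_j=\Phi^{-1}\circ F$, where $\Phi$ is the standard normal distribution function.

To speak of IC we need finite descriptions.

**Assumption 1 (Finitely described mechanisms)** *The mechanisms lie in a fixed ring of real-analytic functions that contains $\mathbb Q$ and is closed under partial differentiation. Its elements have unique codes, the set of codes is decidable, and ring operations and derivatives are computable. The mechanisms allowed for a node, called* admissible, *form a set that is decidable from the node and its parent set.*

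One example is $g_j=x_j-f_j$ with $f_j$ any rational polynomial, of unbounded degree. Another is the class of location-scale mechanisms $(x_j-f_j)e^{s_j}$, with rational polynomials $f_j,s_j$ in the parents and $s_j(0)=0$. The quotient field $\mathbb F$ of the ring is computable, so effects and subspaces of $\mathbb F^n$ have canonical codes as well. We take $\lambda_j=g_j$. By (1), adding finitely described noise parameters to $\lambda_j$ cannot lower $d_j$ by more than a constant.

**Definition 3 (GEN)** *A continuous network satisfies GEN if each of its CIs remains true for all values of $\theta$.*

Lemma 6 shows that, whatever the mechanisms, GEN holds on an open set of $\theta$ of full measure. For linear networks, Corollary 13 derives it from a complexity condition on the variances.

## 3. Non-Markovian independencies and changes of variables

Consider two roots $X_1,X_2$ and

$$X_3=X_1+\varphi(X_2)+N_3,\qquad X_4=\psi(X_3-X_1)+N_4,\tag{2}$$

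where $\varphi$ and $\psi$ are complex, algorithmically independent polynomials. The network satisfies IC. It is minimal and contains no deterministic relation. Still $X_1\perp\!\!\!\perp X_4$, although these variables are adjacent.

The CI becomes Markovian if we use $X_3-X_1$ in place of $X_3$, because $X_1$ is then an isolated node. Defining this new variable requires no knowledge of $\varphi$ or $\psi$. The following definition generalizes the substitution.

**Definition 4 (Change of variables)** *A family of* references *$h=(h_1,\dots,h_n)$ consists of one mechanism for each node of $G$. For $M\subseteq V$ define $w:\mathbb R^n\to\mathbb R^n$ by*

$$w_j(x)=h_j(x)\ \ (j\in M),\qquad w_j(x)=x_j\ \ (j\notin M),$$

*and put $\tilde g_j=g_j\circ w^{-1}$. The DAG $G(h,M)$ has an edge $i\to j$ whenever $i<j$ and $\partial_i\tilde g_j\not\equiv0$.*

The variables $W=w(X)$ satisfy $\tilde g_j(W)=N_j$. They form a Bayesian network on $G(h,M)$ with the original causal order and the original noises.

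Some assumption on the noise is needed before CIs can be explained in this way. If $X_2=X_1+N_2$ and $X_3=X_1+X_2+N_3$ with $\sigma_2=\sigma_3$, then $X_1\perp\!\!\!\perp X_2\mid X_3$, and no variable is left to change. GEN excludes such coincidences. The remaining CIs leave a trace in the Jacobian $Dg$.

**Definition 5 (Splitting)** *Let $\Gamma$ be an $n\times n$ matrix over a field, with non-zero diagonal and with $\Gamma_{ji}=0$ unless $i=j$ or $i\to j$. Put $R=V\setminus C$. Let $v_j$ be row $j$ restricted to the columns in $R$, and let $e_i$ $(i\in R)$ be the unit vectors. We say that $\Gamma$* splits *for $(A,B\mid C)$ if there is a set $S\subseteq V$ with*

$$\operatorname{span}\{e_a,v_j: a\in A,\ j\in S\}\ \cap\ \operatorname{span}\{e_b,v_j: b\in B,\ j\notin S\}=0.$$

**Lemma 6** *Fix the mechanisms of a continuous network.*

*(a) The values of $\theta$ for which GEN fails form a closed Lebesgue null set.*

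*(b) If $X_A\perp\!\!\!\perp X_B\mid X_C$ for all $\theta$, then the real matrix $Dg(x)$ splits for $(A,B\mid C)$ at every point $x$. If the mechanisms are analytic, $Dg$ also splits over the field of quotients of analytic functions.*

Part (a) is the familiar analyticity argument. Part (b) is a differential form of the partition of noise terms found by Garrabrant (2021) and Mayer (2024). We include a direct proof.

The connection with IC comes from the next lemma. It shows that a splitting can always be made *redundant*.

**Lemma 7** *Let $\Gamma$ split for $(A,B\mid C)$, and write $A_1=A$, $A_2=B$. There are disjoint sets $S_1\supseteq A_1$ and $S_2\supseteq A_2$ with $C\subseteq S_1\cup S_2$ such that the spaces*

$$H_l=\operatorname{span}\{e_a,v_j: a\in A_l,\ j\in S_l\}\qquad(l=1,2)$$

*have the following properties.*

*(a) The vectors $v_j$ with $j\in S_l\setminus C$ form a basis of $H_l$.*

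*(b) Any single $v_j$ can be omitted from the defining list without changing $H_l$.*

*(c) Suppose $i\notin S_l\cup C$ has a child in $S_l$. Then either it has a child $j\in S_l$ with $\Gamma_{ji}=0$, or it has a child $j\in S_l\setminus C$ such that $\Gamma_{ji}/\Gamma_{jj}=u_i/u_j$ for every $u\in H_l$ whose last non-zero entry is $u_j$.*

By (b), the gradient of every mechanism involved lies in a subspace that can be computed from the *other* mechanisms. This subspace has dimension at most $n$ over the function field, however many parameters the mechanisms have.

## 4. Linear constraints under IC

Suppose that an object lies in a subspace which carries little information about it. Then the subspace has large a priori probability. We show that it must contain simple members, and enough of them to span the object.

**Lemma 8** *Let $v$ be a total computable map from strings to $\mathbb F^m$, where $\mathbb F$ is a computable field. Let $\ell$ be the length of a program for $v$ and for the field operations. Let $L\subseteq\mathbb F^m$ be a subspace, and let $s$ be a string with $v(s)\in L$ and $I(s:L)\le\delta$, where $\delta\ge2$. Then $v(s)$ is a linear combination of vectors $v(s')\in L$ with*

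$$K(s')\le\delta+O(\log\delta+\log m+\ell).$$

Epstein and Levin (2011) find a simple member in an arbitrary set of large a priori probability. Their bound contains the mutual information between the set and the halting problem. For subspaces we avoid that term by using the $\epsilon$-nets of Haussler and Welzl (1987). The bound involves neither $K(s)$ nor $K(L)$.

## 5. The IC condition and Faithfulness

We can now state the main theorem.

**Theorem 9** *Let the mechanisms satisfy Assumption 1. There are admissible references $h_1,\dots,h_n$ with*

$$K(h_j)\le d_j+O\big((k_j+1)\,n+\log d_j\big)\tag{3}$$

*such that, whenever GEN holds, for all $A,B,C$ and $M=V\setminus(A\cup B\cup C)$,*

$$X_A\perp\!\!\!\perp X_B\mid X_C\quad\Longleftrightarrow\quad A\perp_{G(h,M)}B\mid C.\tag{4}$$

*In particular, for fixed $n$, IC implies $K(h_j)\stackrel{+}{=}0$ for all $j$.*

The same references serve for all CIs. Once they are fixed, the absence of an edge $i\to j$ from $G(h,M)$ is a condition on $g_j$ alone. So every CI follows from simple constraints on individual mechanisms, and these constraints are all of one kind: non-minimality in the new variables.

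Conversely, IC allows every CI that arises in this way. Take a polynomial additive noise network $\tilde g$ that satisfies IC, take simple references of the same form, and put $g_j=\tilde g_j\circ w$. By (1) the new network satisfies IC, and it inherits all CIs among the unchanged variables.

The next proposition shows that the coefficient of $d_j$ in (3) is optimal, and that $k_jn$ is the right order for $k_j\le n/2$.

**Proposition 10** *Consider polynomial additive noise mechanisms and references satisfying (4).*

*(a) There are networks on three nodes, with arbitrarily large $d_2$, for which necessarily $K(h_2)\ge d_2-O(1)$.*

*(b) For $k\ge1$ and $n\ge k+4$ there is a linear network with all $d_j=O(\log n)$ in which a node with $k$ parents needs a reference of complexity at least $k(n-k-3)-O(\log n)$.*

We next ask when no change of variables is needed. In example (2) the edge $1\to3$ has the simple effect $1$. An edge of this kind is always present.

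**Theorem 11** *There is a constant $c$ with the following property. Under Assumption 1, call an edge $i\to j$* simple *if $K(\varepsilon_{ij})\le d_j+cn$. Let $G^-$ be obtained from $G$ by deleting all edges out of every node that has a simple outgoing edge. If GEN holds, then*

$$A\perp_GB\mid C\ \Longrightarrow\ X_A\perp\!\!\!\perp X_B\mid X_C\ \Longrightarrow\ A\perp_{G^-}B\mid C.$$

*In particular, a network that satisfies GEN and has no simple edge is faithful.*

This is a continuous counterpart of Theorem 12 of Lemeire (2016). The condition on the effects is much weaker than COMPLEX. Each effect only has to be complex by itself, and the effects within one mechanism may determine each other completely.

The argument also applies to randomly chosen mechanisms. In that form it needs neither analyticity nor finite descriptions.

**Theorem 12** *Let $g_1,\dots,g_n$ be independent random mechanisms in the sense of Definition 2, and let $\theta$ have a density given them. Suppose that at one fixed point $x^0$ the distribution of each effect $\varepsilon_{ij}(x^0)$ has no atoms. Then the network is faithful with probability one.*

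The priors are otherwise arbitrary. They may be infinite-dimensional, or singular, or concentrated on curves chosen by an adversary. Example (2), with random $\varphi$ and $\psi$, shows that a single edge with an atom can make the probability of faithfulness zero.

For linear networks, GEN follows from a condition on finite descriptions. Write $X_j=\sum_i\beta_{ij}X_i+N_j$ with centered noise, let $\beta_j$ be the coefficient vector of node $j$, and take $\lambda_j=(\beta_j,\sigma_j^2)$.

**Corollary 13** *There is a constant $c$ such that a linear Gaussian network with rational parameters satisfies GEN whenever*

$$K(\beta_j,\sigma_j^2)>K(\beta_j)+d_j+cn\qquad\text{for all }j.$$

*Such a network satisfies (3) and (4) with linear references. It is faithful if, in addition, $K(\beta_{ij})>d_j+cn$ for every edge.*

## 6. The relation between IC and product constraints

We now drop every assumption except IC, and consider discrete networks and linear Gaussian networks with rational parameters. In the discrete case $\lambda_j$ lists the entries of the $j$th table. Zeros, ties and deterministic tables are allowed.

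Let $m\ge2$ bound the number of monomials of degree at most two in the entries of any one $\lambda_j$. For a threshold $\tau$, let $\mathcal Q_j(\tau)$ be the set of rational polynomials of degree at most two and complexity at most $\tau$ that vanish at $\lambda_j$. Let $\mathcal R_j(\tau)$ be the set of valid real parameter vectors for node $j$ at which all these polynomials vanish. It consists of the CPDs that share the simple quadratic regularities of $\lambda_j$, and for a given $\tau$ it is defined without reference to the other CPDs.

**Theorem 14** *There is a constant $c$ with the following property. Let $d=\max_jd_j$ and $\tau\ge c\,m\,(d+n\log m)$. A CI holds at $(\lambda_1,\dots,\lambda_n)$ if and only if it holds throughout*

$$\mathcal R_1(\tau)\times\dots\times\mathcal R_n(\tau).$$

Only finitely many polynomials have complexity at most $\tau$. Hence, for a given model and tolerance $d$, all parameterizations that satisfy IC and have a given CI are covered by finitely many product sets on which that CI holds identically. A combinatorial relative is the fact that dense point-hyperplane incidence graphs contain large complete bipartite subgraphs (Apfelbaum and Sharir, 2007).

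Theorem 14 takes the place of the implication from IC and COMPLEX to IPC in Lemeire (2016, Theorem 13). The product constraint is singled out by its simplicity, so no minimal decomposition has to be postulated.

The theorem also covers networks that COMPLEX excludes. Let $X_2=X_1\oplus N_2$ and $X_3=X_1\oplus X_2\oplus N_3$ be binary, with complex and independent error rates. Then IC holds and $X_1\perp\!\!\!\perp X_3$. The network is minimal and non-deterministic, and the table of $X_3$ is not proportional. The CI follows from the equalities between entries within each table.

## 7. Practical application

Lemeire (2016) orders CIs by their origin: the graph, a single CPD, a simple match between CPDs, or a complex match. Under Assumption 1 and GEN, all of them are d-separations in suitable variables. They differ in the cost of defining these variables:

1. Under FF, the given variables suffice.
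2. Under IC, simple functions of the given variables suffice.
3. If complex functions are needed, then by (3) the mechanisms share a corresponding amount of information.

Theorem 11 tells the user of an independence-based algorithm where to expect trouble. Independent mechanisms can hide a dependence only at nodes with a simple outgoing effect. Such effects are typical of accounting relations, as when a final score is a baseline plus a noisy gain. Theorem 9 says that the missing structure then reappears in simple derived variables, such as the gain.

The results have limits. They concern exact CIs and give no lower bound on the strength of a dependence. The references are shown to exist, but we give no method for estimating them from data. Theorem 9 does not cover deterministic mechanisms or mechanisms that switch off on a region. For discrete networks, Theorem 14 is an algebraic description and provides no graphical criterion.

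## 8. Conclusions

FF and IC disagree on networks whose mechanisms have internal regularities. For finitely described analytic mechanisms with generic noise, we showed that the CIs on which they disagree all come from the choice of variables: under IC, a simple change of variables turns each of them into a d-separation. If no edge has a simple effect, the given variables are already faithful. For discrete and linear Gaussian networks, IC alone reduces every CI to simple constraints on individual CPDs.

## Appendix A. Proofs

We will use the following consequence of the moralization criterion for d-separation (Lauritzen et al., 1990).

**Separation fact.** *Let $S_1\supseteq A$ and $S_2\supseteq B$ be disjoint, with $C\subseteq S_1\cup S_2$. If in some DAG all parents of nodes of $S_l$ lie in $S_l\cup C$, for $l=1,2$, then $C$ d-separates $A$ and $B$ in that DAG.*

Indeed, $S_1\cup S_2$ is an ancestral set containing $A\cup B\cup C$, and its moral graph has no edge between $S_1\setminus C$ and $S_2\setminus C$.

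### Proof of Lemma 6

(a) Put $T=(g_j,g_j^2)_{j\in V}$ and $J=\prod_j\partial_jg_j>0$. The density of $X$ is proportional to $e^{\eta\cdot T}J$, where $\eta=(\mu_j/\sigma_j^2,-1/(2\sigma_j^2))_j$. The map $\theta\mapsto\eta$ is a diffeomorphism onto an open convex set, so we work with $\eta$.

Fix $A,B,C$ and let $F_z=\{x:x_C=z\}$. For almost every $z$, the integral $\int_{F_z}e^{\eta\cdot T}J$ is finite for all rational $\eta$, and then by convexity for all $\eta$. For such $z$, and for rational boxes $D\subseteq\mathbb R^A$ and $E\subseteq\mathbb R^B$, define

$$\Delta_{z,D,E}(\eta)=\iint_{F_z\times F_z}1_D(x_A)\big(1_E(x_B)-1_E(x'_B)\big)\,e^{\eta\cdot(T(x)+T(x'))}J(x)J(x')\,dx\,dx'.$$

This is a difference of two Laplace transforms, so it is analytic in $\eta$. It is also a positive multiple of the covariance of $1_D(X_A)$ and $1_E(X_B)$ given $X_C=z$. Thus the CI holds at $\eta$ exactly when, for almost every $z$, all these countably many functions vanish at $\eta$.

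The set of such $\eta$ is closed, because a convergent sequence excludes only countably many null sets of $z$. Suppose it has positive measure. By Fubini's theorem, for almost every $z$ each $\Delta_{z,D,E}$ then vanishes on a set of positive measure, and hence identically. So the set is either null or the whole parameter space. Taking the union over the finitely many triples for which it is null proves (a).

(b) By the argument just given, $\Delta_{z,D,E}\equiv0$ for almost every $z$. Fix such a $z$ and one value $\eta_0$. Give $F_z\times F_z$ the finite measure with density $e^{\eta_0\cdot(T(x)+T(x'))}J(x)J(x')$. By uniqueness of Laplace transforms, the two maps

$$(x,x')\mapsto\big(T(x)+T(x'),\,x_A,\,x_B\big),\qquad (x,x')\mapsto\big(T(x)+T(x'),\,x_A,\,x'_B\big)$$

have the same image measure. The range of the first map is $\sigma$-compact, hence measurable, and carries this measure. So for almost every $(x,x')$ there are $y,y'\in F_z$ with

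$$T(y)+T(y')=T(x)+T(x'),\qquad y_A=x_A,\qquad y_B=x'_B.$$

Two numbers are determined up to order by their sum and their sum of squares. Therefore $g_j(y)\in\{g_j(x),g_j(x')\}$ for every $j$. In other words, there is a set $S\subseteq V$ for which the point

$$\Psi_S(x,x')=g^{-1}\big(g_S(x),\,g_{V\setminus S}(x')\big)$$

satisfies

$$\Psi_S(x,x')_A=x_A,\qquad\Psi_S(x,x')_{B\cup C}=x'_{B\cup C}.\tag{5}$$

Within the linear space $\{(x,x'):x_C=x'_C\}$, the pairs that satisfy (5) for some $S$ form a closed set of full measure. Hence all pairs do.

Now fix a point $x$ and a vector $u$ with $u_C=0$. Apply (5) to the pairs $(x+tu,x)$, along a sequence $t\to0$ on which $S$ is constant. Let $I_S$ be the coordinate projection onto $S$, and put $\Pi_S=Dg(x)^{-1}I_S\,Dg(x)$. Since $\Psi_S(x+tu,x)=x+t\,\Pi_Su+o(t)$, we get

$$(\Pi_Su)_A=u_A,\qquad(\Pi_Su)_{B\cup C}=0.\tag{6}$$

For each $S$ these conditions are linear in $u$. A real vector space is not a finite union of proper subspaces, so one $S$ satisfies (6) for all $u$ with $u_C=0$.

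Let $\Pi$ be the $R\times R$ block of this $\Pi_S$. From (6) and $Dg\,\Pi_S=I_SDg$ we obtain

$$e_a\Pi=e_a\ \ (a\in A),\qquad v_j\Pi=v_j\ \ (j\in S),$$
$$e_b\Pi=0\ \ (b\in B),\qquad v_j\Pi=0\ \ (j\notin S).$$

So $\Pi$ fixes the first span in Definition 5 and annihilates the second. Hence $Dg(x)$ splits.

If $g$ is analytic, then for each $S$ the validity of (6) for all such $u$ is a system of analytic equations in $x$. The finitely many solution sets cover $\mathbb R^n$. One of them has positive measure and is therefore all of $\mathbb R^n$. For that $S$ the four displayed identities hold between matrices of analytic functions, which gives the splitting over their quotient field. ∎

### Proof of Lemma 7

Let $\mathcal F_1$ and $\mathcal F_2$ be the two indexed families of vectors in Definition 5. Let $S_l$ be the set of those $j$ for which $v_j$ belongs to $\mathcal F_l$ and has a non-zero coefficient in some linear relation among the members of $\mathcal F_l$. The sets $S_1,S_2$ are disjoint.

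Such a relation expresses $v_j$ through the $e_a$ with $a\in A_l$ and through other vectors $v_k$. These $v_k$ occur in the same relation, so $k\in S_l$. This proves (b).

Call the position of the last non-zero entry of a vector its *leading index*. For $j\in R$ the vector $v_j$ has leading index $j$. So these vectors form a basis of the whole space.

Let $u$ be a member of $\mathcal F_l$ that is either some $e_a$ or some $v_c$ with $c\in C$, and write $u=\sum_{j\in R}\gamma_jv_j$. The spans of $\mathcal F_1$ and $\mathcal F_2$ meet only in zero. So the terms belonging to the other family sum to zero, and their coefficients vanish by linear independence. What remains is a relation within $\mathcal F_l$. Hence $\gamma_j\ne0$ implies $j\in S_l$.

If $u=v_c$, this relation also shows that $c\in S_l$. If $u=e_a$, comparing leading indices gives $\gamma_a\ne0$, so $a\in S_l$. This proves the stated inclusions and (a).

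For (c), suppose first that the $i$th entry of every vector in $H_l$ is zero. Then $\Gamma_{ji}=0$ for the given child $j\in S_l$.

Otherwise, by (a), there is a smallest $j\in S_l\setminus C$ with $\Gamma_{ji}\ne0$. Since $i\notin S_l$, we have $j\ne i$, so $j$ is a child of $i$. A vector $u\in H_l$ with leading index $j$ is a combination of the $v_k$ with $k\in S_l\setminus C$ and $k\le j$. Those with $k<j$ vanish at position $j$ by triangularity, and at position $i$ by the choice of $j$. Hence $u_i/u_j=\Gamma_{ji}/\Gamma_{jj}$. ∎

### Proof of Lemma 8

Let $U$ be the universal prefix machine, and put $\mathbf m(s)=\sum_{U(p)=s}2^{-|p|}\ge2^{-K(s)}$. Run all programs in parallel. Whenever a program $p$ halts, label the next unused half-open subinterval of $[0,1)$ of length $2^{-|p|}$ with its output. In the limit an initial segment $[0,\Omega)$ is labelled, and the label $s$ occupies total length $\mathbf m(s)$.

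A *range* is a set of strings of the form $\{s':v(s')\in L'\setminus L''\}$, where $L',L''$ are subspaces. Among $N$ strings, a subset cut out by a subspace is also cut out by the span of at most $m$ of their vectors. So ranges cut out at most $(N+1)^{2m}$ subsets, and their VC dimension is $D=O(m^2)$.

We use the $\epsilon$-net theorem (Haussler and Welzl, 1987). For a finitely supported probability measure and a set system of VC dimension at most $D$, it provides $O((D/\epsilon)\log(2D/\epsilon))$ points that meet every set of the system of measure greater than $\epsilon$.

(1) *A small list that meets all heavy ranges.* Fix an integer $t\ge2$. Whenever a dyadic interval of length $2^{-r}$, with $0\le r\le t$, becomes completely labelled, find a smallest set of its labels that meets every range occupying length more than $2^{-t}$ within it. This is a finite search, since the interval has finitely many labels and linear dependence is decidable. By the $\epsilon$-net theorem with $\epsilon=2^{r-t}$, the set has at most $2^{t-r}(t+m)^{O(1)}$ elements.

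Let $\mathcal N_t$ be the union of all these sets. It can be enumerated from $t$, $m$ and the program for $v$, and it has at most $2^t(t+m)^{O(1)}$ elements. Therefore

$$K(s')\le t+O(\log t+\log m+\ell)\qquad\text{for all }s'\in\mathcal N_t.\tag{7}$$

The dyadic intervals of length $2^{-t}$ that become completely labelled form an initial segment. It covers $[0,\Omega)$ except for length at most $2^{-t}$, and it is a disjoint union of at most $t+1$ of the dyadic intervals treated above. So every range disjoint from $\mathcal N_t$ has $\mathbf m$-measure at most $(t+2)2^{-t}$.

(2) *The list spans $v(s)$.* Let $L_t$ be the span of those $v(s')$ with $s'\in\mathcal N_t$ that lie in $L$. It can be computed from $L$, $t$ and $\dim L_t$, by enumerating $\mathcal N_t$ until that dimension is reached. The range defined by $L\setminus L_t$ is disjoint from $\mathcal N_t$. Thus the restriction of $2^t(t+2)^{-1}\mathbf m$ to this range has total mass at most one, and it is lower semicomputable from these data.

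If $v(s)\notin L_t$, the conditional coding theorem (Li and Vitányi, 2008) gives

$$K(s\mid L)\le K(s)-t+O(\log t+\log m+\ell).$$

By (1) this implies $\delta\ge t-O(\log t+\log m+\ell)$. That is false for $t=\lceil\delta+c(\log\delta+\log m+\ell)\rceil$ with a sufficiently large constant $c$. For this $t$ we have $v(s)\in L_t$, and (7) completes the proof. ∎

### Proof of Theorem 9

The implication from right to left in (4) holds for any references. It is the Markov property of $W$, which agrees with $X$ on $A\cup B\cup C$.

For the other direction, consider all triples whose CI holds for every $\theta$. Under GEN these are all the CIs of the network. By Lemma 6, $Dg$ splits for each of them. Its entries lie in $\mathbb F$, and ranks do not change under field extension, so it splits over $\mathbb F$. For each triple, fix sets $S_l$ and spaces $H_l$ as in Lemma 7.

(1) *Choice of the references.* Fix a node $j$. For each triple and each $l$ with $j\in S_l$, consider the subspace of vectors in $\mathbb F^n$ whose restriction to $V\setminus C$ lies in $H_l$. Let $L_j$ be the intersection of all these subspaces with the space of vectors supported on $j$ and its parents. Then $\nabla g_j\in L_j$.

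The last of these spaces has dimension $k_j+1$, and $L_j\ne0$. So at most $k_j$ of the other subspaces are needed to form the intersection. By Lemma 7(b), each of them can be computed from $g_{-j}$ and the three sets $A_l,C,S_l$. Hence $K(L_j\mid g_{-j})=O((k_j+1)n)$, and (1) gives

$$I(g_j:L_j)\le d_j+O((k_j+1)n).$$

Let $v(s)$ be the gradient of the function coded by $s$ if that function is an admissible mechanism for node $j$, and let $v(s)=0$ otherwise. This map has a program of length $O(\log n)$. By Lemma 8, $\nabla g_j$ is a combination of vectors $v(s')\in L_j$ whose codes $s'$ obey the bound (3). Since $\nabla g_j\ne0$, one of these vectors is non-zero. It is the gradient of an admissible mechanism, which we take as $h_j$. Thus $\nabla h_j\in L_j$.

(2) *Separation.* Fix one of the triples, and let $w$ be the change of variables for $M=V\setminus(A\cup B\cup C)$. We have $S_l\setminus C=A_l\cup(S_l\cap M)$.

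For $i\in S_l\setminus C$, the restriction of $\nabla w_i$ to $V\setminus C$ lies in $H_l$. If $i\in A_l$, this is because it equals $e_i$. If $i\in S_l\cap M$, it is because $\nabla h_i\in L_i$. These restrictions have distinct leading indices, so by Lemma 7(a) they form a basis of $H_l$. For $c\in C$, the gradient $\nabla w_c$ is the $c$th unit vector. It follows that

$$\nabla g_j\in\operatorname{span}\{\nabla w_i:i\in S_l\cup C\}\qquad\text{for all }j\in S_l.$$

By the chain rule,

$$\nabla g_j=\sum_i(\partial_i\tilde g_j\circ w)\,\nabla w_i.$$

The $\nabla w_i$ are linearly independent over the quotient field of all analytic functions, so this expansion is unique. Hence $\partial_i\tilde g_j\equiv0$ whenever $j\in S_l$ and $i\notin S_l\cup C$. The separation fact, applied to $G(h,M)$, gives (4). ∎

### Proof of Proposition 10

(a) Let $f$ be a rational polynomial with $f(0)=0$, and put

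$$X_1=N_1,\qquad X_2=f(X_1)+N_2,\qquad X_3=X_2-f(X_1)+N_3.$$

Then $d_2=K(f)+O(1)$, and $X_1\perp\!\!\!\perp X_3$ for all $\theta$. The graph $G(h,\{2\})$ contains $2\to3$, so by (4) it cannot contain $1\to2$. By the chain rule, this means $-\partial_1h_2/\partial_2h_2=f'$. So $f$ is computable from $h_2$.

(b) Put $b=n-k-2$. By counting, there are integers $c_1,\dots,c_k\in[1,2^b)$ of joint complexity at least $k(b-1)$. Take roots $X_1,\dots,X_k$ and the following variables, each with its own noise term:

$$U_i=\sum_{r=1}^kX_r+N_{U_i}\quad(0\le i<b),$$
$$Z=\sum_{r=1}^kc_rX_r+N_Z,\qquad Y=\sum_{i<b}2^iU_i-Z+N_Y.$$

The mechanisms other than that of $Z$ have joint complexity $O(\log n)$, so all $d_j=O(\log n)$.

Fix $r$. Condition on the other roots and on those $U_i$ for which the $i$th binary digit of $c_r$ is zero. Substitute the equations of $Z$ and of the remaining $U_i$ into that of $Y$. The coefficient of $X_r$ is then $c_r-c_r=0$. So $Y$ is a function of the conditioning variables and of noises that are jointly independent of those variables and $X_r$. Hence $X_r$ and $Y$ are conditionally independent.

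The transformed graph contains $Z\to Y$, so it cannot contain $X_r\to Z$. No root is transformed, and therefore $-\partial_rh_Z/\partial_Zh_Z=c_r$. This holds for every $r$, so $c_1,\dots,c_k$ are computable from $h_Z$. ∎

### Proof of Theorem 11

The first implication is the Markov property. For the second, let the CI hold, and apply Lemmas 6 and 7 to $\Gamma=Dg$ over $\mathbb F$. Suppose that $i\notin S_l\cup C$ has a child in $S_l$, and let $j$ be the child given by Lemma 7(c).

Either $\varepsilon_{ij}=0$, or $\varepsilon_{ij}=-u_i/u_j$ for any $u\in H_l$ with leading index $j$. In the second case such a $u$ exists, since $v_j$ is one. By Lemma 7(b), Gaussian elimination finds one from $g_{-j}$ and the sets $A_l,C,S_l$. In both cases

$$K(\varepsilon_{ij}\mid g_{-j})=O(n),\qquad K(\varepsilon_{ij}\mid g_j)=O(\log n).$$

Applying (1) twice gives

$$K(\varepsilon_{ij})\le I(\varepsilon_{ij}:\varepsilon_{ij})+O(1)\le d_j+O(n).$$

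For a suitable $c$, the edge $i\to j$ is therefore simple, and $i$ has no outgoing edges in $G^-$. So in $G^-$ all parents of nodes of $S_l$ lie in $S_l\cup C$, and the separation fact applies. ∎

### Proof of Theorem 12

The functions $\Delta_{z,D,E}(\eta)$ in the proof of Lemma 6 are jointly measurable in $(g,z,\eta)$. By closedness, the validity of a CI for all $\eta$ can be tested on rational $\eta$. So GEN is an event. By Lemma 6(a) and Fubini's theorem it has probability one.

Suppose that GEN holds and that there is a non-Markovian CI. Apply Lemmas 6 and 7 to the real matrix $Dg(x^0)$. By the separation fact, for some $l$ there is a node $i\notin S_l\cup C$ with a child in $S_l$.

By Lemma 7(b) and (c), some effect $\varepsilon_{ij}(x^0)$ is then zero, or is obtained by Gaussian elimination from the rows of $Dg(x^0)$ other than row $j$ and from the sets $A_l,C,S_l$. There are finitely many choices for these sets. Thus $\varepsilon_{ij}(x^0)$ belongs to a finite list of Borel functions of the other rows.

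Since $\varepsilon_{ij}(x^0)$ is independent of those rows and has no atoms, this has probability zero. A union bound over the edges completes the proof. ∎

### Proof of Corollary 13

Write $\omega_j=\sigma_j^2$ and $\Gamma=Dg$, which is now a constant matrix. The precision matrix is $\Gamma^{\mathsf T}\operatorname{diag}(\omega)^{-1}\Gamma$. The conditional covariance of $X_R$ given $X_C$ is the inverse of its $R\times R$ block. By Cramer's rule and the Cauchy–Binet formula, the CI holds exactly when, for all $a\in A$ and $b\in B$,

$$F_{ab}=\sum_{\substack{Q\subseteq V\\|Q|=|R|-1}}\det\Gamma_{Q,R\setminus\{a\}}\ \det\Gamma_{Q,R\setminus\{b\}}\prod_{j\notin Q}\omega_j=0.\tag{8}$$

The means play no role.

Suppose that some $F_{ab}$ vanishes at the actual variances but is not the zero polynomial in $\omega$. Substitute the actual variances one after another, and let $j$ be the first step at which the polynomial becomes zero. Just before this step the polynomial is non-zero and of degree at most one in $\omega_j$. So the actual $\omega_j$ is the only value that makes it zero.

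Hence $\omega_j$ is computable from $\beta_j$, $\lambda_{-j}$ and $O(n)$ further bits. This gives $K(\lambda_j\mid\lambda_{-j})\le K(\beta_j)+O(n)$. By (1), $K(\lambda_j)\le K(\beta_j)+d_j+O(n)$, which contradicts the hypothesis for large $c$.

So GEN holds. The remaining statements follow from Theorems 9 and 11, with the linear mechanisms as the admissible ones. ∎

### Proof of Theorem 14

One direction is immediate, because $\lambda_j\in\mathcal R_j(\tau)$. The sets $\mathcal R_j(\tau)$ shrink as $\tau$ grows. For the other direction it therefore suffices to take $\tau=\lfloor c\,m(d+n\log m)\rfloor$.

Let $q_j(\lambda_j)$ be the vector of all monomials of degree at most two in $\lambda_j$. A CI is a finite system of polynomial equations of degree at most two in each $\lambda_j$. In the Gaussian case these are the equations (8). In the discrete case they are

$$P(x_A,x_B,x_C)P(x_C)-P(x_A,x_C)P(x_B,x_C)=0,$$

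where each marginal is linear in each table. So the CI has the form

$$F_\alpha\big(q_1(\lambda_1),\dots,q_n(\lambda_n)\big)=0\qquad\text{for all }\alpha,$$

with finitely many rational multilinear forms $F_\alpha$ that are computable from $A,B,C$.

View the polynomials in $\mathcal Q_j(\tau)$ as linear forms in the monomials, and let $E_j$ be their common kernel. It can be computed from $\lambda_j$, $\tau$ and $\dim E_j$, by enumerating $\mathcal Q_j(\tau)$ until that dimension is reached. We prove by induction on $j$ that all $F_\alpha$ vanish on

$$E_1\times\dots\times E_j\times\{q_{j+1}(\lambda_{j+1})\}\times\dots\times\{q_n(\lambda_n)\}.\tag{9}$$

For $j=0$ this is the given CI. Assume it for $j-1$. Let $L$ be the subspace of all vectors $u$ such that every $F_\alpha$ vanishes on (9) with $E_j$ replaced by $\{u\}$. By the induction hypothesis, $q_j(\lambda_j)\in L$.

The space $L$ is computable from $\lambda_{-j}$, $j$, $\tau$, the sets $A,B,C$ and the dimensions of $E_1,\dots,E_{j-1}$. By (1),

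$$I(\lambda_j:L)\le d+O(n\log m+\log\tau).$$

Apply Lemma 8 over $\mathbb Q$, with $v=q_j$ on codes of parameter vectors and $v=0$ elsewhere. It gives a subspace $L'$ with $q_j(\lambda_j)\in L'\subseteq L$, spanned by at most $m$ vectors of complexity $O(d+n\log m+\log\tau)$.

So $L'$ is the common kernel of linear forms of complexity $O(m(d+n\log m+\log\tau))$. For a sufficiently large constant $c$ this is at most $\tau$. These forms vanish at $q_j(\lambda_j)$, and so they belong to $\mathcal Q_j(\tau)$. Therefore $E_j\subseteq L'\subseteq L$, which proves (9).

For $j=n$, all $F_\alpha$ vanish on $E_1\times\dots\times E_n$. By multilinearity they vanish on the product of the real spans as well. The real span of $E_j$ contains $q_j(\lambda'_j)$ for every $\lambda'_j\in\mathcal R_j(\tau)$. So the CI holds throughout the product. ∎
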